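# Sparse Approximation, Optimal Denoising, and Arbitrary Dictionaries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A signal that is $K$-sparse in a dictionary can be estimated in white Gaussian noise by the best $K$-term approximation of the observation. This paper determines the worst-case cost of doing so, over all dictionaries and all $K$. Let $\kappa$ be the minimax mean squared error (MSE) per component, in units of the noise variance. Then sparse approximation has worst-case MSE at most $16\kappa/(1+\kappa)^2$, and it captures at most a fraction $4\kappa/(1+\kappa)^2$ of the energy of pure noise. For signals of fixed energy, its worst-case critical signal-to-noise ratio (SNR) along any sequence of dictionaries is at most four times that of the best estimator. Each bound is approached, as the dimension grows, by exponentially large dictionaries with $K=1$. More generally, we find the largest error of nearest-point estimation on a closed set that is compatible, in high dimension, with a given minimax risk curve. We also show that noise amplification is at most two as the SNR rises to a positive, finite critical value of any sequence of group frames with $K=1$, but exceeds two for some lattices.

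**Keywords:** dictionary-based representations, least squares, minimax risk, optimal transport, superposition codes

## 1. INTRODUCTION

Fitting a sparse model is a standard way to remove noise, and one would like to know how much is lost by fitting instead of using the best possible estimator. A *dictionary* is a finite set $\Phi$ of unit vectors in $\mathbb R^N$, and $\Phi_K$ is the set of linear combinations of at most $K\ge1$ of them. We observe
$$y=x+\sigma z,\qquad x\in\Phi_K,\quad z\sim\mathcal N(0,I_N),$$
with $\sigma$ known. The sparse approximation estimate $\hat x_{\rm SA}$ is the point of $\Phi_K$ nearest to $y$.

Fletcher, Rangan and Goyal [1] studied this estimate for $K=1$ and a large random frame. Their asymptotic formulas show a critical SNR $\gamma_{\rm crit}$ that matches channel capacity. Just below it, the MSE is $2\gamma_{\rm crit}/(1+\gamma_{\rm crit})$ times the noise variance, so the noise can be almost doubled. They left open the transition for arbitrary sequences of frames. Their guiding principle, that a dictionary can denoise only if it approximates noise badly, also remained qualitative. We obtain sharp worst-case bounds for both questions.

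### 1.1. Denoising with an Arbitrary Dictionary

Three numbers describe the pair $(\Phi,K)$:
$$\kappa=\inf_{\delta}\sup_{x\in\Phi_K}\frac{\mathbf E\|\delta(y)-x\|^2}{N\sigma^2},\qquad
A=\sup_{x\in\Phi_K}\frac{\mathbf E\|\hat x_{\rm SA}-x\|^2}{N\sigma^2},\qquad
g=\frac{\mathbf E\|\hat x_{\rm SA}(z)\|^2}{N}.$$
The infimum is over all estimators. Since $\Phi_K$ is a cone, none of these depends on $\sigma$. The number $\kappa\in(0,1]$ is the fraction of the noise that no method can remove, and $A\ge\kappa$ is the fraction left by sparse approximation. The number $g$ is the low-SNR constant of [1]: the fraction of pure noise that $K$ atoms can represent.

### 1.2. Related Work

Bounds on $g$ in terms of the number of atoms appear in [2, 3]. They count subspaces, so they cannot see that a large dictionary may be easy to denoise. Least squares has been compared with minimax estimation through metric entropy and local Gaussian widths [4, 5, 6]. For cones, those methods bound $A/\kappa$ by an unspecified constant.

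The closest work relates Gaussian widths to integrated estimation errors [7, 8, 9]. Khribch and Chérief-Abdellatif [9] bound the correlation of a random vector with a Gaussian vector by $\sqrt2$ times an integrated mutual information. Inserted in our argument, their bound gives $A\le32\kappa$. A dimension-free bound of this kind can only give a multiple of $\kappa$. The exact curve requires the entropy-power inequality of Lemma 2.1 and a construction that attains it.

Several ideas are borrowed. Following a transport problem along the noise level is the method of [9]. Using the law of a maximizer as a prior appears in [10]. The comparison of a trace with a determinant is the standard step of [12, 13]. Our extremal sets are superposition codes [15] that also serve as successive refinement codes [16], a double use familiar from sparse regression codes [17].

### 1.3. Preview of Results and Outline

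For every $N$, $\Phi$ and $K$ we prove
$$g\le\frac{4\kappa}{(1+\kappa)^2},\qquad A\le\frac{16\kappa}{(1+\kappa)^2}.\tag{1}$$
Neither function of $\kappa$ can be lowered at any point. Table 1 gives some values.

| $\kappa$ | 0.01 | $7-4\sqrt3\approx0.072$ | $3-2\sqrt2\approx0.172$ | 0.5 | 1 |
|---|---|---|---|---|---|
| bound on $g$ | 0.039 | 0.25 | 0.5 | 0.889 | 1 |
| bound on $A$ | 0.157 | 1 | 2 | 3.556 | 4 |

*Table 1. The two bounds in (1).*

Thus sparse approximation never increases the MSE if some estimator removes 93% of the noise. It can increase the MSE when the best estimator removes 92%.

Section 2 gives the basic inequality. Section 3 states the general theorem for closed sets, its consequences for dictionaries, and two results on symmetric sets. The proofs are in the Appendix.

## 2. PRELIMINARY COMPUTATIONS

Let $C\subset\mathbb R^N$ be nonempty and closed, let $x\in C$, and let $\hat x_C$ be the point of $C$ nearest to $y$. It is almost surely unique. Since it is at least as close to $y$ as $x$ is,
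$$\|\hat x_C-x\|^2\le2\sigma\langle z,\hat x_C-x\rangle,\qquad\text{and hence}\qquad\|\hat x_C-x\|\le2\sigma\|z\|.\tag{2}$$
A large error therefore requires a large correlation with the noise. We bound that correlation by treating $\hat x_C$ as a new signal and asking how hard it is to denoise.

Let $X$ have a finite second moment, and let $Z\sim\mathcal N(0,I_N)$ be independent of $X$. Define the per-component Bayes risk and mutual information by
$$m(\tau)=\tfrac1N\mathbf E\|X-\mathbf E[X\mid X+\tau Z]\|^2,\qquad I(\tau)=\tfrac1N I(X;X+\tau Z).$$
The identity of Guo, Shamai and Verdú [14] states that
$$I(\tau)=\int_\tau^\infty m(u)\,u^{-3}\,du.\tag{3}$$
If $\mathbf E\|X-x\|^2\le NV$ for a fixed $x$, then linear shrinkage toward $x$ gives
$$m(\tau)\le\frac{V\tau^2}{V+\tau^2}.\tag{4}$$

**LEMMA 2.1.** *Let $0<\sigma\le\infty$. Let $G$ have the law of $X/\sigma+Z$ and be coupled with $X$ in any way. Then*
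$$\frac1N\mathbf E\langle X,G\rangle-\frac{\mathbf E\|X\|^2}{N\sigma}\le\int_0^\sigma\left(1-e^{I(\sigma)-I(\tau)}\right)d\tau.\tag{5}$$

When $\sigma=\infty$, the vector $G$ is standard Gaussian and $I(\sigma)=0$. This is the only case needed before Section 3.5.

## 3. ANALYSIS FOR ARBITRARY DICTIONARIES

### 3.1. Modeling Assumptions

We first allow the signal set $C$ to be any nonempty closed set.

**DEFINITION 3.1.** The *nearest-point risk* and the *minimax risk* are
$$E_C(\sigma)=\sup_{x\in C}\tfrac1N\mathbf E\|\hat x_C-x\|^2,\qquad R_C(\sigma)=\inf_\delta\sup_{x\in C}\tfrac1N\mathbf E\|\delta(y)-x\|^2.$$

We describe a risk curve by the variance of the Gaussian signal that would be equally hard to estimate at each noise level.

**DEFINITION 3.2.** A *profile* is a nondecreasing function $v:(0,\infty)\to[0,\infty]$. Its risk curve is
$$R_v(\tau)=\frac{v(\tau)\tau^2}{v(\tau)+\tau^2},$$
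read as $\tau^2$ where $v(\tau)=\infty$. For $V\ge0$, put $v_V=\min(v,V)$ and
$$I_V(\tau)=\int_\tau^\infty\frac{v_V(u)}{v_V(u)+u^2}\,\frac{du}{u},\qquad W_v(V)=\int_0^\infty\left(1-e^{-I_V(\tau)}\right)d\tau.$$
The *envelope* of $v$ is $E_v(\sigma)=\max\{V\ge0:\ V\le2\sigma W_v(V)\}$.

Comparison with $v\equiv\infty$ shows that $W_v$ is continuous and $W_v(V)\le\sqrt V$, so the maximum exists. The function $I_V(\tau)$ is concave in $V$ and vanishes at $V=0$, and $1-e^{-I}$ is strictly concave. Hence $W_v(V)/V$ is strictly decreasing unless $v\equiv0$, and
$$V<2\sigma W_v(V)\qquad\text{for }0<V<E_v(\sigma).\tag{6}$$

### 3.2. Analyses of MSE and Noise Representation

The main theorem says how large the nearest-point risk can be, given the minimax risk at all noise levels.

**THEOREM 3.3.** *Let $v$ be a profile and let $\sigma>0$.*

(a) *In every dimension, every nonempty closed set with $R_C(\tau)\le R_v(\tau)$ for all $\tau>0$ satisfies $E_C(\sigma)\le E_v(\sigma)$.*

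(b) *There are finite sets $C_N\subset\mathbb R^N$ such that, as $N\to\infty$,*
$$R_{C_N}(\tau)\le R_v(\tau)+o(1)\,\tau^2\ \text{ uniformly in }\tau,\qquad\liminf E_{C_N}(\sigma)\ge E_v(\sigma).$$

For a dictionary the minimax curve is $\kappa\tau^2$, and the envelope has a closed form.

**THEOREM 3.4.** *The bounds (1) hold for every $N$, $\Phi$ and $K$. For each of them and each $\kappa_0\in(0,1]$, there is a sequence of dictionaries with $K=1$ and $N\to\infty$ along which $\kappa\to\kappa_0$ and the bound becomes an equality in the limit.*

**Remarks:**

(i) The first bound in (1) is equivalent to
$$\kappa\ge\frac{1-\sqrt{1-g}}{1+\sqrt{1-g}}.$$
This is the sharp form of the principle in [1]. It limits every estimator, using only the accuracy with which the dictionary approximates white noise.

(ii) Monotonicity of $v$ is no restriction. For a prior, the equivalent Gaussian variance is $N/J-\tau^2$, where $J$ is the Fisher information of $X+\tau Z$. It is nondecreasing by Stam's inequality [20], and a minimax risk is a supremum of Bayes risks. The proofs do not use this remark.

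### 3.3. Extremal Examples

The sharpness statements rest on one family of sets. They correlate with noise as strongly as Lemma 2.1 allows, and they can be denoised at every amplitude.

**LEMMA 3.5.** *Let $v$ be a profile, let $V>0$, and let $0<w<W_v(V)$. For large $n$ there are finite sets $T_n\subset\mathbb R^n$ of vectors with squared norm $nV$, and estimators $\delta_n$, such that as $n\to\infty$:*

(a) $\Pr\left(\max_{t\in T_n}\langle z,t\rangle\ge nw\right)\to1$.

(b) *Uniformly over $t\in T_n$ and $b\in\mathbb R$,*
$$\tfrac1n\mathbf E\|\delta_n(bt+z)-bt\|^2\le b^2R_v(1/|b|)+o(1),$$
*where the first term on the right is zero if $b=0$.*

The bad signal for nearest-point estimation is an isolated point at the center of such a set. A good estimator recognizes the center easily. The nearest-point rule is drawn to the surrounding points, because there are so many that one of them fits the noise.

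### 3.4. Asymptotic Analysis

Consider any sequence of pairs $(\Phi,K)$ with $N\to\infty$. As in [1], restrict the true signal to $S=\{x\in\Phi_K:\|x\|^2=N\}$, so that the SNR is $\gamma=1/\sigma^2$. Define the two critical SNRs
$$\gamma_{\rm opt}=\inf\{\gamma:R_S(\sigma)\to0\},\qquad\gamma_{\rm SA}=\inf\Big\{\gamma:\sup_{x\in S}\tfrac1N\mathbf E\|\hat x_{\rm SA}-x\|^2\to0\Big\}.$$

**THEOREM 3.6.** *For every such sequence with $\gamma_{\rm opt}<\infty$,*
$$\gamma_{\rm opt}\le\gamma_{\rm SA}\le4\gamma_{\rm opt},\qquad\limsup g\le\frac{\gamma_{\rm opt}}{1+\gamma_{\rm opt}}.$$
*For all $\gamma_0,\epsilon>0$ there is a sequence with $K=1$, $\gamma_{\rm opt}\le\gamma_0$ and $\gamma_{\rm SA}\ge(4-\epsilon)\gamma_0$.*

Sparse approximation therefore loses at most about 6 dB, and it can lose almost that much. The bound on $g$ is the low-SNR value of the random-frame formula in [1].

### 3.5. Symmetry and the Factor of Two

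The examples of Section 3.3 have a distinguished center, so it is natural to ask what symmetry restores. Call $\Phi$ a *group frame* if a group of orthogonal matrices acts transitively on $\Phi\cup(-\Phi)$.

**THEOREM 3.7.** *For a sequence of group frames with $K=1$ and $0<\gamma_{\rm opt}<\infty$, we have $\gamma_{\rm SA}=\gamma_{\rm opt}$. Moreover, for $x\in S$,*
$$\limsup_{\gamma\uparrow\gamma_{\rm opt}}\ \limsup_{N\to\infty}\ \frac{\mathbf E\|\hat x_{\rm SA}-x\|^2}{N\sigma^2}\le\frac{2\gamma_{\rm opt}}{1+\gamma_{\rm opt}}.$$

The peak found in [1] thus bounds the jump for every such sequence. One might guess that amplification never exceeds two when all signals are equivalent under symmetry. This is false.

**THEOREM 3.8.** *In some dimension $N$ there is a lattice $L\subset\mathbb R^N$ with $E_L(1)>2$.*

## 4. COMMENTS AND CONCLUSIONS

The minimax risk curve of a signal set gives a sharp limit on the error of nearest-point estimation. For dictionaries, this limit yields the two curves in (1). The same method gives the factor of four between critical SNRs. The upper bounds need no randomness, no incoherence and no restriction on $K$.

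The extremal dictionaries have $K=1$ and exponentially many atoms. Better bounds may hold when $K$ and the number of atoms are prescribed. The excess over two in Theorem 3.8 is very small, and we have not determined the largest amplification for lattices. We also do not know whether a group frame can exceed two away from its critical SNR.

## APPENDIX: PROOFS

### A.1. Proof of Lemma 2.1

We use the theorems of Brenier and McCann [11, 12]. Let $p$ and $q$ be probability densities with finite second moments. Then some convex $\psi$ has a gradient that carries $p$ to $q$, and this coupling maximizes the expected inner product. Also $p=q(\nabla\psi)\det\nabla^2\psi$ holds $p$-almost everywhere. Here $\nabla^2\psi$ is the pointwise Hessian, whose trace is at most the distributional Laplacian.

Let $q$ be the density of $X/\sigma+Z$. Let $\Gamma(\tau)$ be the supremum of $\mathbf E\langle X+\tau Z,G\rangle$ over all couplings of the pair $(X,Z)$ with $G\sim q$. It is a finite supremum of affine functions, so it is convex and continuous. We must bound $\Gamma(0)$.

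Fix $\tau>0$. Let $Y=X+\tau Z$ have density $p$, and take $\psi$ as above. Since $p>0$, the function $\psi$ is finite everywhere. The choice $G=\nabla\psi(Y)$ is optimal, so $\mathbf E\langle Z,\nabla\psi(Y)\rangle$ is a subgradient of $\Gamma$ at $\tau$. Using $\mathbf E[Z\mid Y]=-\tau\nabla\log p(Y)$, we get
$$\mathbf E\langle Z,\nabla\psi(Y)\rangle\ge\tau\,\mathbf E\operatorname{tr}\nabla^2\psi(Y)\ge\tau N\exp\left(\tfrac1N\mathbf E\log\det\nabla^2\psi(Y)\right).$$
The first inequality is integration by parts with a smooth cutoff. The cutoff can be removed because $\nabla\psi(Y)$ and $Z$ are square integrable. The second combines the arithmetic–geometric mean inequality with Jensen's inequality.

Both densities are bounded and have finite second moments, so their differential entropies $h$ are finite. The determinant equation gives
$$\mathbf E\log\det\nabla^2\psi(Y)=h(q)-h(p)=N\left(I(\sigma)-I(\tau)-\log\tau\right).$$
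Integrating the subgradient yields
$$\Gamma(0)\le\Gamma(t)-N\int_0^te^{I(\sigma)-I(\tau)}\,d\tau.$$
If $\sigma<\infty$, take $t=\sigma$. Cauchy–Schwarz gives $\Gamma(\sigma)\le N\sigma+\mathbf E\|X\|^2/\sigma$, which proves (5). If $\sigma=\infty$, it gives $\Gamma(t)\le\sqrt{N(\mathbf E\|X\|^2+Nt^2)}=Nt+o(1)$, and we let $t\to\infty$. ∎

### A.2. Proof of Lemma 3.5

**Step 1: a step profile.** Approximate $\min(v,V)$ from below by nondecreasing step functions. By monotone convergence there are
$$\infty=\tau_0>\tau_1>\dots>\tau_\ell>\tau_{\ell+1}=0,\qquad V=V_0>V_1>\dots>V_\ell>V_{\ell+1}=0,$$
such that the profile $\tilde v$ equal to $V_j$ on $(\tau_j,\tau_{j-1}]$ satisfies $\tilde v\le v$ and $W_{\tilde v}(V)>w$. Put
$$c_j=\sqrt{V_j-V_{j+1}}\quad(0\le j\le\ell),\qquad\rho_j=\frac{c_j}{\sqrt{V_j+\tau_j^2}}\quad(1\le j\le\ell),\qquad\pi_j=\prod_{1\le i<j}\sqrt{1-\rho_i^2}.$$
For this profile, $e^{-I_V(\tau)}=\pi_j\tau/\sqrt{V_j+\tau^2}$ on $(\tau_j,\tau_{j-1}]$. This has primitive $\pi_j\sqrt{V_j+\tau^2}$, so
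$$W_{\tilde v}(V)=\sum_{j=1}^\ell\left(\pi_j\sqrt{V_j+\tau_j^2}-\pi_{j+1}\sqrt{V_{j+1}+\tau_j^2}\right)=\sum_{j=1}^\ell c_j\rho_j\pi_j.$$
Now decrease each $\rho_j$ slightly, updating $\pi_j$, so that the last sum still exceeds $w$. Choose $\eta>0$ so small that $b_j=1/\tau_j-2\eta$ is positive and
$$\rho_j<c_j\big/\sqrt{V_j+b_j^{-2}}\qquad(1\le j\le\ell).\tag{7}$$

**Step 2: a random tree.** Label the root with a fixed unit vector $u_0$. Give each node at depth $j-1$ exactly $M_j=\lceil(1-\rho_j^2)^{-n/2}\rceil$ children. Label them independently and uniformly on the unit sphere orthogonal to the labels of their ancestors. A leaf whose path has labels $u_0,\dots,u_\ell$ represents
$$t=\sqrt n\sum_{j=0}^\ell c_ju_j,\qquad\|t\|^2=nV.$$
The *greedy path* of a vector always moves to the child whose label has the largest inner product with that vector.

For $u$ uniform on a sphere of dimension $n-O(1)$ and fixed $0<\rho<1$, the cosine between $u$ and a given direction exceeds $\rho$ with probability $(1-\rho^2)^{n/2+o(n)}$ [18]. Apply this along the greedy path of a standard Gaussian vector $z'$. At depth $j$, the chosen label has cosine tending to $\rho_j$ with the part of $z'$ orthogonal to the earlier labels. That part has norm $\sqrt n(\pi_j+o(1))$. Hence the greedy leaf $t^*$ satisfies
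$$\tfrac1n\langle z',t^*\rangle\to\sum_jc_j\rho_j\pi_j>w\qquad\text{in probability}.\tag{8}$$

**Step 3: removing bad leaves.** Call $z$ *benign* for a leaf $t$ if, for every $j$, the label $u_j$ has a larger inner product than all its siblings with both $b_jt+z$ and $t$. By linearity, the same then holds with $bt+z$ for every $b\ge b_j$.

Let $z$ be independent of the tree and of $z'$. Condition on $z'$, its greedy path and the labels on that path. Each sibling $u'$ of $u_j$ is then uniform, conditioned on $\langle z',u'\rangle<\langle z',u_j\rangle$. When $\langle z',u_j\rangle\ge0$, which has probability tending to one, this conditioning at most doubles probabilities.

Remove from $b_jt^*+z$ its components along $u_0,\dots,u_{j-1}$. The cosine of the remainder with $u_j$ tends to the right side of (7). For $t^*$ itself the cosine is larger. A union bound over the siblings therefore shows that $z$ is benign for $t^*$ with probability tending to one.

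Call a leaf *good* if a Gaussian vector is benign for it with probability at least $1-\epsilon_n$. By Markov's inequality, we can choose $\epsilon_n\to0$ so that $t^*$ is good with probability tending to one. By (8), we can fix trees for which, with probability tending to one over $z'$, the leaf $t^*$ is good and $\langle z',t^*\rangle\ge nw$. Let $T_n$ be the set of good leaves. This proves (a).

**Step 4: the estimator.** Given $y=bt+z$, set $\hat b=\langle y,u_0\rangle/(c_0\sqrt n)$. Let $J$ be the number of indices $j$ with $|\hat b|\ge b_j+\eta$. Follow the greedy path of $\operatorname{sign}(\hat b)\,y$ in the full tree for $J$ steps, and let $P$ project onto the span of its $J+1$ labels. Form
$$Py+\lambda(\hat b)(y-Py),\qquad\lambda(s)=\frac{s^2V_{J+1}}{1+s^2V_{J+1}}.$$
Let $\delta_n(y)$ be the projection of this vector onto the ball of radius $2\sqrt n$ about $y$.

By symmetry assume $b\ge0$. Consider the event that $z$ is benign for $t$, that $\|z\|^2\le n+n^{3/4}$, and that the component of $z$ in the span of $u_0,\dots,u_\ell$ has norm at most $n^{1/4}$. Its probability tends to one uniformly in $t\in T_n$. The error never exceeds $2\sqrt n+\|z\|$, so the complement contributes $o(n)$ to the risk.

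On this event $\hat b-b=o(1)$. Thus $b\ge b_j$ for all $j\le J$, and the $J$ steps are correct. The final projection cannot increase the error, since the ball contains $bt$. The squared error per component is therefore at most
$$(1-\lambda(\hat b))^2b^2V_{J+1}+\lambda(\hat b)^2+o(1)=\lambda(b)+(1+b^2V_{J+1})(\lambda(\hat b)-\lambda(b))^2+o(1).$$
This is $\lambda(b)+o(1)$ uniformly in $b$, because $|\lambda'(s)|=O((1+|s|)^{-3})$. Finally, for $b>0$, the count $J$ includes every $j$ with $b\ge1/\tau_j$. Hence $V_{J+1}\le v(1/b)$ and $\lambda(b)\le b^2R_v(1/b)$. For $b=0$ we have $\lambda(b)=0$. ∎

### A.3. Proof of Theorem 3.3

(a) Let $X$ take values in $C$, with $\mathbf E\|X-x\|^2=NV$. Its Bayes risk is at most $R_C\le R_v$ and also satisfies (4). By (3), $I\le I_V$. Lemma 2.1 then gives
$$\tfrac1N\mathbf E\langle X,z\rangle\le W_v(V)\tag{9}$$
for any coupling of $X$ with $z$. Take $X=\hat x_C$, which is square integrable by (2). Then (2) and (9) give $V\le2\sigma W_v(V)$, so $V\le E_v(\sigma)$.

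(b) If $E_v(\sigma)=0$, take $C_N=\{0\}$. Otherwise fix $0<V<E_v(\sigma)$. By (6), we can choose $w$ with $V/(2\sigma)<w<W_v(V)$. Let $C_N=T_N\cup\{0\}$.

By Lemma 3.5(b), the estimator $\tau\delta_N(y/\tau)$ gives the stated bound on $R_{C_N}(\tau)$. If $x=0$, then by Lemma 3.5(a), with probability tending to one some $t\in T_N$ has $2\sigma\langle z,t\rangle>\|t\|^2$. The nearest point is then nonzero, and the squared error is $NV$. Letting $V\uparrow E_v(\sigma)$ slowly with $N$ completes the proof. ∎

### A.4. Proof of Theorem 3.4

For $\kappa<1$, the curve $\kappa\tau^2$ has profile $v(\tau)=\kappa\tau^2/(1-\kappa)$. Put $\bar\tau^2=V(1-\kappa)/\kappa$. Then
$$e^{-I_V(\tau)}=\begin{cases}\tau/\sqrt{V+\tau^2},&\tau\ge\bar\tau,\\ \sqrt{1-\kappa}\,(\tau/\bar\tau)^\kappa,&\tau<\bar\tau.\end{cases}$$
Therefore
$$W_v(V)=\sqrt{V+\bar\tau^2}-\frac{\bar\tau\sqrt{1-\kappa}}{1+\kappa}=\frac{2\sqrt{\kappa V}}{1+\kappa}.$$
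The last expression also holds for $\kappa=1$, where $v\equiv\infty$. So $E_v(1)=16\kappa/(1+\kappa)^2$, which bounds $A$.

The vector $X=\hat x_{\rm SA}(z)$ is an orthogonal projection of $z$, so $\langle X,z\rangle=\|X\|^2$. Then (9), with $x=0$, gives $g\le W_v(g)$. This is the bound on $g$.

For sharpness, apply Lemma 3.5 to the profile of $\kappa_0$, for which $b^2R_v(1/|b|)=\kappa_0$.

*The bound on $g$.* Take $V=1$ and $\Phi=T_N/\sqrt N$. Then $\kappa\le\kappa_0+o(1)$ and $g\ge w^2-o(1)$, where $w$ is any positive number below $2\sqrt{\kappa_0}/(1+\kappa_0)$.

*The bound on $A$.* Take $0<V<E_v(1)$ and $V/2<w<W_v(V)$. Let $N=n+1$, and let $f$ be a unit vector orthogonal to $\mathbb R^n$. The atoms are $f$ and the normalized vectors $f+\epsilon t$, $t\in T_n$. Every signal has the form $af+bt$. Keeping the observed $f$-coordinate and applying $\delta_n$ to the rest gives $\kappa\le\kappa_0+o(1)$, whatever $\epsilon>0$ is.

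Now let $x=f/\epsilon$ and $\sigma=1$. After translation by $-x$, the lines of the model are $\mathbb Rf$ and $t+\mathbb R(f+\epsilon t)$. For fixed $n$ they tend, as $\epsilon\to0$, to the parallel lines $\mathbb Rf$ and $t+\mathbb Rf$. On the event of Lemma 3.5(a), one of the lines $t+\mathbb Rf$ is strictly closer to $z$ than $\mathbb Rf$ is. The limiting squared error is then at least $nV$. By Fatou's lemma, a small enough $\epsilon=\epsilon_n$ gives $A\ge V-o(1)$.

In each case, let $w$ or $V$ increase slowly to its limit. Both bounds in (1) are strictly increasing in $\kappa\in(0,1]$, so they force $\kappa\to\kappa_0$ and equality in the limit. ∎

### A.5. Proof of Theorem 3.6

Clearly $\gamma_{\rm opt}\le\gamma_{\rm SA}$. The risk $R_S$ is nondecreasing, since an estimator can add noise. Fix $\tau_*>0$ with $\tau_*^{-2}>\gamma_{\rm opt}$, so that $\epsilon_N=R_S(\tau_*)\to0$.

Let $X\in S$ satisfy $\mathbf E\|X-x\|^2\le NV$ for a fixed $x\in\mathbb R^N$. By (3) and (4), $I(\tau)\le\frac12\log(1+V/\tau^2)$. For $\tau<\tau_*$ we also have $I(\tau)\le I(\tau_*)+\epsilon_N/(2\tau^2)$. Insert these bounds in (5), using $1-e^{-a-b}\le1-e^{-a}+\min(1,b)$ for $a,b\ge0$. This gives
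$$\tfrac1N\mathbf E\langle X,z\rangle\le\frac{V}{\sqrt{V+\tau_*^2}}+\sqrt{2\epsilon_N}.\tag{10}$$

Let $x\in S$, let $\bar x$ be the point of $S$ nearest to $y$, and let $V$ be its per-component MSE. By (2) and (10), $V\le2\sigma V/\tau_*+2\sigma\sqrt{2\epsilon_N}$. Thus $V\to0$ uniformly in $x$ when $\sigma<\tau_*/2$.

The estimate $\hat x_{\rm SA}$ is the projection of $y$ onto $\mathbb R\bar x$. Hence
$$\|\hat x_{\rm SA}-x\|\le\left(1+\frac{\sigma\|z\|}{\sqrt N}\right)\|\bar x-x\|+\frac{\sigma|\langle z,x\rangle|}{\sqrt N}.\tag{11}$$
So $\|\hat x_{\rm SA}-x\|^2/N\to0$ in probability, uniformly in $x$. It also tends to zero in mean, by the domination in (2). This proves $\gamma_{\rm SA}\le4\gamma_{\rm opt}$.

Next, $\|\hat x_{\rm SA}(z)\|=\max_{x'\in S}\langle z,x'\rangle/\sqrt N$ is 1-Lipschitz in $z$, so its variance is at most one. Applying (10) to the maximizer, with $x=0$ and $V=1$, gives $g\le1/(1+\tau_*^2)+o(1)$. Now let $\tau_*^{-2}\downarrow\gamma_{\rm opt}$.

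For sharpness, set $\tau_*=\gamma_0^{-1/2}$. Let $v$ be zero on $(0,\tau_*]$ and infinite beyond, so that $W_v(V)=V/\sqrt{V+\tau_*^2}$. Take $0<V<1$, and let $N=n+1$ and $f$ be as in A.4. The atoms are $f$ and $x_t/\sqrt N$, where $x_t=\sqrt{N-nV}\,f+t$ and $t\in T_n$. Lemma 3.5(b) gives $\gamma_{\rm opt}\le\gamma_0$.

Let $x=\sqrt Nf$. If $\sqrt{1-V}+\sigma w>1$, then by Lemma 3.5(a) some line $\mathbb Rx_t$ is selected with probability tending to one. The squared error is then at least $nV$. Hence $\gamma_{\rm SA}\ge w^2/(1-\sqrt{1-V})^2$. This tends to $4\gamma_0$ as $w\uparrow W_v(V)$ and then $V\downarrow0$. ∎

### A.6. Proof of Theorem 3.7

By symmetry the risks do not depend on $x\in S$. Take $x$ uniform on $S$; then the nearest point $\bar x\in S$ is uniform too. Put $\tau_*=\gamma_{\rm opt}^{-1/2}$ and
$$D(\sigma)=\frac1N\mathbf E\max_{x'\in S}\left[\langle z,x'-x\rangle-\frac{\|x'-x\|^2}{2\sigma}\right]\ge0.$$
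The maximizer is $\bar x$. Apply Lemma 2.1 with $X=\bar x$ and $G=x/\sigma+z$. The left side of (5) equals $D(\sigma)$, so by (3),
$$D(\sigma)\le\int_0^\sigma(I(\tau)-I(\sigma))\,d\tau=\int_0^\sigma\frac{m(u)}{u^2}\,du.$$
The last integrand is at most $1/(1+u^2)$, and it tends to zero for $u<\tau_*$. Thus
$$\limsup_ND(\sigma)\le\frac{(\sigma-\tau_*)_+}{1+\tau_*^2}.\tag{12}$$

Let $V$ be the per-component MSE of $\bar x$ at noise level $\sigma$. Using this $\bar x$ as a candidate in $D(\sigma')$, for $\sigma'>\sigma$, gives
$$\frac V2\left(\frac1\sigma-\frac1{\sigma'}\right)\le D(\sigma').$$
If $\sigma<\sigma'<\tau_*$, then $V\to0$, and (11) gives $\gamma_{\rm SA}=\gamma_{\rm opt}$.

If instead we let $N\to\infty$, then $\sigma\downarrow\tau_*$, and then $\sigma'\downarrow\tau_*$, the upper limit of $V/\sigma^2$ is at most $2/(1+\tau_*^2)$. This is the claimed value, and it remains to replace $\bar x$ by $\hat x_{\rm SA}=\bar x\,\langle y,\bar x\rangle/N$. Given $x$, the factor $\langle y,\bar x\rangle/N$ has mean $1+\sigma D(\sigma)$ and variance at most $\sigma^2/N$. By (12), $\mathbf E\|\hat x_{\rm SA}-\bar x\|^2/N$ vanishes in the same limit. ∎

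### A.7. Proof of Theorem 3.8

Write $F_C(\sigma)=\mathbf E\operatorname{dist}^2(\sigma z,C)$, a smooth function of $\sigma>0$. The function
$$N\sigma^2-F_C(\sigma)=\mathbf E\max_{x\in C}\left(2\sigma\langle z,x\rangle-\|x\|^2\right)$$
is convex, with derivative $2\mathbf E\langle z,\hat x_C\rangle$. For a lattice it follows that
$$NE_L(1)=N+F_L(1)-F_L'(1).\tag{13}$$
We join two blocks. In the first, a coset is on average closer to the noise than the lattice itself. In the second, the distance to a coset decreases as the noise grows.

**Step 1: a preferred coset.** Let $\alpha>0$, $r=\lceil\alpha^{-5}\rceil$ and $B_c=\alpha(\mathbb Z+c/2)^r$. For $s\in\{0,1\}$ define
$$\Lambda_s=\Big\{(k,p,p'):\ k\in\mathbb Z^4,\ \textstyle\sum_ik_i\equiv s\ (\mathrm{mod}\ 2),\ p\in B_{k_1+k_2},\ p'\in B_{k_1+k_3}\Big\}.$$
Then $\Lambda_0$ has index two in the lattice $\Lambda_0\cup\Lambda_1$. We claim that $F_{\Lambda_1}(1)<F_{\Lambda_0}(1)$ for small $\alpha$.

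The difference $\xi=\operatorname{dist}^2(z,B_1)-\operatorname{dist}^2(z,B_0)$ equals $\alpha^2\sum_{i\le r}\zeta(z_i/\alpha)$, where $\zeta$ is a fixed continuous, nonzero, 1-periodic function with mean zero. Each $z_i/\alpha$ is uniform modulo one up to total variation $O(e^{-2\pi^2/\alpha^2})$. Since $\alpha^2\sqrt r\to\infty$, the central limit theorem shows that $|\xi|\to\infty$ in probability as $\alpha\to0$, with asymptotically uniform sign.

Any parity pattern of $k$ can be reached at squared distance at most 4. So when $|\xi|>4$ in both blocks, those blocks dictate the parities of $k_1+k_2$ and $k_1+k_3$. Given $s$, two complementary parity patterns remain.

Encode a pattern by $\varepsilon_i=(-1)^{k_i}$, and put $\omega_i=\operatorname{dist}^2(z_i,2\mathbb Z+1)-\operatorname{dist}^2(z_i,2\mathbb Z)$. The better of the patterns $\pm\varepsilon$ costs $-\frac12|\sum_i\varepsilon_i\omega_i|$, plus a term common to all patterns. The squared distances to $\Lambda_0$ and $\Lambda_1$ always differ by at most 4, so bounded convergence applies. With $\varepsilon$ uniform on $\{\pm1\}^4$,
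$$F_{\Lambda_0}(1)-F_{\Lambda_1}(1)\to-\mathbf E\Big[\varepsilon_1\varepsilon_2\varepsilon_3\varepsilon_4\Big|\sum_i\varepsilon_i\omega_i\Big|\Big]=\frac2\pi\int_0^\infty\frac{(\mathbf E\sin t\omega_1)^4}{t^2}\,dt.$$
The equality uses $|u|=\frac2\pi\int_0^\infty(1-\cos tu)\,t^{-2}dt$. The variable $\omega_1$ is a triangle wave in $z_1$ with nonnegative cosine coefficients, so $\mathbf E\omega_1>0$ and the integral is positive. This proves the claim. Fix such an $\alpha$.

**Step 2: a random block.** We use a standard random lattice ensemble [19]. Let $a>0$ be small, and put $\lambda=(2\pi/a)^2$ and $\varrho=\log(\sqrt{2\pi e}/a)$. Choose primes $q$ with $n^{-1}\log q\to\varrho$, and choose $h$ uniformly in $\mathbb F_q^n$. For $c\in\{0,1\}$ let
$$L_c=\{x\in a(\mathbb Z+c/2)^n:\ \langle h,2x/a\rangle\equiv0\ (\mathrm{mod}\ q)\},$$
$$\Psi_c(\beta,\sigma)=\mathbf E\log\sum_{u\in a(\mathbb Z+c/2)}e^{-\beta(\sigma z_1-u)^2/2}.$$

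Apply the law of large numbers and then, conditionally on $z$, the Gärtner–Ellis theorem [21]. For $f>a^2/4$, the number of points of $a(\mathbb Z+c/2)^n$ within squared distance $nf$ of $\sigma z$ is
$$\exp\Big(n\inf_{\beta>0}\left[\Psi_c(\beta,\sigma)+\beta f/2\right]+o(n)\Big).$$
The exponent is strictly increasing in $f$.

These points have norm $O(\sqrt n)$, while $q$ is exponentially large. So each nonzero one lies in $L_c$ with probability $1/q$, and two such events are independent unless the points are proportional over $\mathbb R$. Each point is proportional to $O(\sqrt n)$ others. First and second moments now give, in probability,
$$\tfrac1n\operatorname{dist}^2(\sigma z,L_c\setminus\{0\})\to f_c(\sigma):=\sup_{\theta>0}2\theta\left(\varrho-\Psi_c(1/\theta,\sigma)\right).$$

By Poisson summation, the function being maximized is $\theta-\theta\log\theta-2\theta\chi_c$, where
$$\chi_c=\mathbf E\log\Big(1+2\sum_{j\ge1}(-1)^{cj}e^{-\lambda\theta j^2/2}\cos(j\sqrt\lambda\,\sigma z_1)\Big).$$
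For $|\theta-1|,|\sigma-1|\le\lambda^{-2}$, expanding the logarithm gives
$$\chi_c=2(-1)^ce^{-\lambda(\theta+\sigma^2)/2}-e^{-\lambda\theta}+O(e^{-3\lambda/2}).$$
The same error bound holds after differentiation in $\sigma$, because $\partial_\sigma\mathbf E\phi(\sigma z_1)=\mathbf E[\phi(\sigma z_1)(z_1^2-1)]/\sigma$ for bounded $\phi$.

The function being maximized is strictly concave in $\theta$, since $\Psi_c$ is strictly convex in $\beta$. For large $\lambda$ it is larger at $\theta=1$ than at $1\pm\lambda^{-2}$, so its unique maximizer lies between those two points. The envelope theorem gives, as $\lambda\to\infty$,
$$f_c(1)=1+O(e^{-\lambda}),\qquad f_1'(1)=-(4+o(1))\,\lambda e^{-\lambda}.\tag{14}$$

**Step 3: joining the blocks.** For $\mu>0$, the set
$$L=\big(L_0\times\Lambda_0^{\lfloor\mu n\rfloor}\big)\cup\big(L_1\times\Lambda_1^{\lfloor\mu n\rfloor}\big)$$
is a lattice. Since $\operatorname{dist}(\sigma z,L)\le\sigma\|z\|$, convergence in probability gives convergence in mean. Thus, for $\sigma$ near 1,
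$$\tfrac1n\mathbf E_hF_L(\sigma)\to\min\left\{\min(\sigma^2,f_0(\sigma))+\mu F_{\Lambda_0}(\sigma),\ \ f_1(\sigma)+\mu F_{\Lambda_1}(\sigma)\right\}.$$
Take $\mu=Be^{-\lambda}$, with $B$ a large constant depending only on Step 1. By (14), the second entry is strictly smaller near $\sigma=1$. The limit is therefore differentiable there, and the convexity noted before (13) implies that the derivatives converge.

Since $N/n\to1+O(\mu)$, equations (13) and (14) give
$$\frac Nn\left(\mathbf E_hE_L(1)-2\right)\to f_1(1)-1-f_1'(1)+O(\mu)=(4+o(1))\,\lambda e^{-\lambda}+O(e^{-\lambda}).$$
This is positive for large $\lambda$. Fix such a $\lambda$ and take $n$ large. Some choice of $h$ then gives $E_L(1)>2$. ∎
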